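# On Nash-Welfare Reinforcement Learning: An Exponential Gap Between Exploration and Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

The adversarial-fair KWIK (KWIK-AF) theory of fair reinforcement learning assumes a Lipschitz welfare function. This excludes Nash welfare, the geometric mean of the values of $g$ beneficiaries. We bound the number of samples needed to maximize Nash welfare to additive error $\varepsilon$ in a tabular MDP with $S$ states, $A$ actions and discount at least $1/2$. Values are normalized to $[0,1]$, and output policies may use memory.

Suppose $g\ge S\ln A/\varepsilon^2$, and ignore polynomial factors. For a learner that must reach a state in order to sample it, the complexity is $A^{(1\pm o(1))S/(e\varepsilon)}$ as $S$ and $1/\varepsilon$ grow. This holds in the KWIK-AF model, and also when the learner may reset to any state it has seen. With a simulator, the complexity is $(SA)^{\Theta(1/\varepsilon)}$. At a fixed small error, a simulator therefore gives an exponential advantage, even though the MDP is tabular. Both results are cases of bounds that cover every $g\ge 2$.

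We also determine the exponent of $1/\varepsilon$ when all other parameters are fixed. It is $g$ for Nash welfare and $\max(2,1/p)$ for the power mean with $0<p\le1$.

**Keywords:** Fair RL · Nash Welfare · Sample Complexity · Generative Models · KWIK Learning

## 1 Introduction

In welfare-centric reinforcement learning (RL), one agent acts for many beneficiaries and maximizes a welfare function of their values. Cousins, Asadi, Lobo and Littman (2024) formalized efficient learning for this task through the KWIK-AF model. They proved polynomial learnability for welfare functions with a polynomially bounded Lipschitz constant, presenting that assumption as a technical one.

The assumption leaves out the power means with $0\le p<1$. These include Nash welfare (Nash, 1950), a standard compromise between the utilitarian and egalitarian objectives. We ask whether Nash welfare can be learned efficiently, and find that the answer depends on how the learner obtains its data.

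Nash welfare responds to relative changes in utility. A beneficiary whose prospects depend on a very rare event therefore matters, even if the learner never observes that event. The learner must hedge against what it has not seen. With a simulator, it can study every state, and only the locations of rare transitions remain uncertain. Without one, a rare transition can conceal a whole region of the MDP. We show that these two kinds of uncertainty have exponentially different costs.

Our contributions follow. They assume $S\ge25$, $A,g\ge2$, discount $\gamma\ge1/2$, error $\varepsilon\le1/4$ and failure probability $\delta<1/2$, and they allow output policies with memory. We write $\mathrm{poly}$ for a fixed polynomial in $S$, $A$, $1/(1-\gamma)$, $1/\varepsilon$ and $\ln(g/\delta)$.

1. We bound the sample complexity of Nash welfare from above and below by one explicit function $N_g(\varepsilon,L)$. Here $L\approx S\ln A$ for learners that explore, and $L=\Theta(\ln SA)$ for learners with a simulator (theorems 3.4, 4.3 and 4.4). The exploration lower bound carries a factor $\gamma^S$, which is constant when the horizon is at least $S$.
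2. We show that $\mathrm{poly}\cdot(3SA)^{1/\varepsilon}$ simulator calls suffice for every number of beneficiaries. For $g\ge S\ln A/\varepsilon^2$, we show that exploration costs $A^{(1\pm o(1))S/(e\varepsilon)}$, up to the factor $\mathrm{poly}$.
3. We obtain an exponential gap at constant error. With $n$ states, $n$ beneficiaries, two actions, $\gamma=1/2$ and $\varepsilon=1/20$, exploration needs at least $2^n$ samples, while polynomially many simulator calls suffice (corollary 4.5).
4. For each power mean with $0\le p\le1$, we find the optimal exponent of $1/\varepsilon$ when the other parameters are fixed (theorem 4.6).

### 1.1 Related Work

We build on the model of Cousins et al. (2024), whose algorithm extends E³ (Kearns and Singh, 2002). Cousins (2023) uses Hölder continuity to treat non-Lipschitz power means in supervised learning. For Nash welfare, continuity arguments alone give bounds exponential in $g$.

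The closest result on our objective is due to Zhang, Deo-Campo Vuong and Luo (2024). They show that regret for the geometric mean in multi-agent bandits grows as $T^{(g-1)/g}$, up to logarithms. Our rate $\varepsilon^{-g}$ is the MDP counterpart of theirs. A bandit has no states to conceal, so it cannot exhibit our gap.

Hossain, Micha and Shah (2021) and Mandal and Gan (2022) study the product of utilities without the $g$-th root. The product is Lipschitz, but its optimum is only $2^{-g}$ when every beneficiary can attain utility $1/2$. Ju, Ghosh and Shroff (2023) learn fair policies when rewards are bounded away from zero.

For linear objectives, tabular learning is polynomial both with a simulator (Azar et al., 2013) and without one. This remains so when many rewards must be served (Jin et al., 2020; Wu et al., 2021), and recent work has sharpened those polynomials (Ridel and Cohen, 2026; Chen and Zhang, 2026; Wang, 2026). Exponential gaps between the two forms of access are known under function approximation (Wang, Wang and Kakade, 2021). We are not aware of an earlier one for tabular MDPs.

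Several of our tools have precedents. The lower bound uses a combination lock (see Kakade, 2003). The exploration routine adapts the $1/n$ bonuses and relative-entropy bounds of Kaufmann et al. (2021) and Ménard et al. (2021). The planner uses the optimality condition for log-optimal portfolios (Cover and Thomas, 2006, chapter 16), and Li et al. (2023) use a related logarithmic objective for coverage. Lemma A.4 is a version of the entrywise perturbation bound of O'Cinneide (1993).

### 1.2 Background

**Reinforcement Learning.** An MDP $\mathcal M$ has $S$ states, $A$ actions, transition kernel $P$, discount $\gamma$ and horizon $H=1/(1-\gamma)$. Each step yields a random reward in $[0,1]^g$ with mean $R(s,a)$. Both $P$ and $R$ are unknown.

A policy maps state-action histories to action distributions. This includes policies with private randomness and memory. We normalize values:

$$V_i^\pi(s)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^tR_i(s_t,a_t)\,\Big|\,s_0=s\Big]\in[0,1].$$

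Occupancy measures are normalized in the same way.

We use two standard facts (Puterman, 1994; Altman, 1999). First, the occupancy measures from a fixed start state form a polytope. Each of its points is attained by a stationary policy, and also by a mixture of deterministic stationary policies. Second, for a scalar reward, one deterministic stationary policy is optimal from all states.

**On Welfare.** We study the following family.

**Definition 1.1 (Nash and Power-Mean Welfare).** *For $v\in[0,1]^g$ and $0<p\le1$,*

$$W_0(v)=\Big(\prod_{i=1}^g v_i\Big)^{1/g},\qquad W_p(v)=\Big(\frac1g\sum_{i=1}^g v_i^p\Big)^{1/p}.$$

*A policy $\pi$ is $\varepsilon$-optimal from $s$ for $W$ if $W(V^\pi(s))\ge\max_{\pi'}W(V^{\pi'}(s))-\varepsilon$.*

The parameter ranges stated in the introduction hold throughout. The welfare function is $W_0$ unless we say otherwise.

## 2 Illuminating Examples

The following examples give intuition only, and they ignore discounting. In the first two, $g-1$ beneficiaries always have utility 1.

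**Example 2.1 (Hidden Arm).** *The agent chooses one of $A$ arms. One unknown arm pays the last beneficiary 1 with probability $2^{-g}$. The other arms pay that beneficiary nothing.*

The optimal welfare is $1/2$, and finding the arm takes about $2^g$ samples. A learner that trusts its empirical model may pick a wrong arm and obtain welfare 0. Yet the uniform policy obtains $\frac12A^{-1/g}$, losing at most $\ln A/(2g)$. The learner can do well without finding the arm.

**Example 2.2 (Hidden Lock).** *With probability $2^{-g}$, the agent enters a sequence of $g$ states. The last beneficiary is paid only if the agent makes the correct binary choice at each of them.*

The optimum is again $1/2$. Guessing multiplies the last utility by $2^{-g}$, which halves the welfare. An exploring learner needs about $2^g$ attempts to see the lock once. A simulator reveals the code in $2g$ calls.

One might try to defeat a simulator by placing $k$ unobservably rare transitions in series. Guessing where they are costs a factor of about $(SA)^k$. However, to remain hidden from $m$ samples, they must also reduce the utility at stake to about $m^{-k}$.

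Hedging should therefore turn a hidden utility $v$ into roughly $v^{1+\ln(SA)/\ln m}$. Nash welfare commutes with powers, so the welfare loss should be $O(\ln(SA)/\ln m)$, whatever the value of $g$. Section 4 proves a bound of this kind for every MDP.

## 3 Models of Access and Their Limits

A *sample* at $(s,a)$ is an independent draw of the reward and the next state.

**Definition 3.1 (Three Sample Complexities).** *In each case below, the sample complexity is the least $m$ for which some learner succeeds with probability at least $1-\delta$ on every MDP with the given $S,A,g,\gamma$.*

1. ***Simulation*** *($m_{\rm sim}$). Given $s_0$, the learner draws at most $m$ samples at pairs of its choice. It must output a policy that is $\varepsilon$-optimal from $s_0$.*
2. ***Exploration with resets*** *($m_{\rm loc}$). The task is the same, but the learner may sample only at $s_0$ and at states it has already observed.*
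3. ***KWIK-AF*** *($m_{\rm kwik}$; Cousins et al., 2024). At each step, the agent either takes an exploration action and observes its outcome, or outputs a policy, after which an adversary chooses the next state. It must take at most $m$ exploration actions in total. Every policy it outputs must be $\varepsilon$-optimal from the current state.*

These satisfy $m_{\rm sim}\le m_{\rm loc}\le m_{\rm kwik}$. For the second inequality, run a KWIK-AF agent against an adversary that always returns it to $s_0$. Stop at the first policy that it outputs at $s_0$. Every earlier return to $s_0$ uses at least one exploration action, so this takes at most $m_{\rm kwik}$ samples.

Suppose $k$ beneficiaries have utility $1/N$, the rest have utility 1, and hedging shrinks the small utilities by a factor $e^{-L}$. The welfare loss is $N^{-k/g}(1-e^{-kL/g})$. The next definition gives the least $N$ that keeps this loss at most $\varepsilon$ for every $k$.

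**Definition 3.2 (Critical Resolution).**

$$N_g(\varepsilon,L)=\max_{k\in\{1,\dots,g\}}\left(\frac{1-e^{-kL/g}}{\varepsilon}\right)^{g/k}.$$

**Lemma 3.3 (Size of the Critical Resolution).** *For $L\ge1$,*

$$(2\varepsilon)^{-\min(g,L)/2}\le N_g(\varepsilon,L)\le\min\big(\varepsilon^{-g},\,e^{L/(e\varepsilon)}\big).$$

*If $g\ge L/\varepsilon^2$, then also $N_g(\varepsilon,L)\ge e^{L/(e\varepsilon)-L}$.*

**Theorem 3.4 (Lower Bounds).** *For Nash welfare,*

$$m_{\rm loc}\ge\frac{\gamma^S}{4}\,N_g\big(\varepsilon,(S-5)\ln A\big),\qquad m_{\rm sim}\ge\frac1{8S}\,N_g\big(\varepsilon,\ln(SA/16)\big).$$

*Proof Sketch.* We place a lock behind a rare transition for the first bound. For the second, we hide a rare transition among at least $SA/4$ state-action pairs. Both constructions use only two distinct reward functions, which are binary and depend only on the state. Appendix A contains full proofs of this and all other results. □

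## 4 Algorithms for Nash-Welfare Planning and Learning

Both of our Nash-welfare learners estimate a model and then call one planner. Given a number $L\ge\ln4$, they use

$$N=N_g(\varepsilon-\varepsilon^2,L),\qquad \xi=\frac{\varepsilon^2}{6},\qquad \zeta=\frac1{4N},\qquad \eta=\frac{\xi^3\zeta}{SA}.\tag{1}$$

Taking $k=g$ in definition 3.2 shows that $N\ge3$. We call two numbers *$\eta$-close* if their square roots differ by at most $\sqrt\eta$.

### 4.1 On Hedged Planning

A *planning instance* has three parts:

- a compact convex set $\mathcal X\subseteq\mathbb R^J_{\ge0}$ that contains a strictly positive point;
- linear functions $\hat V_1,\dots,\hat V_g$ with nonnegative coefficients;
- a *cover point* $x^0\in\mathcal X$ such that $\hat V_i(x^0)\ge\max_{\mathcal X}\hat V_i/(SA)$ for every $i$.

The planner discards the estimates for beneficiaries whose values are too small to estimate. It divides their weight equally among the $J$ coordinates.

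**Algorithm 1 (Hedged Planning).**

1. Let $B=\{i:\max_{\mathcal X}\hat V_i<\zeta\}$ and $\theta=|B|/g$.
2. Let $\hat x$ maximize the following over $\mathcal X$, omitting the second term if $\theta=0$:
$$\frac1g\sum_{i\notin B}\ln\hat V_i(x)+\frac\theta J\sum_{j=1}^J\ln x_j.$$
3. Return $\bar x=(1-\xi)\hat x+\xi x^0$.

**Lemma 4.1 (Cost of Hedging).** *Let $x^*\in\mathcal X$ be nonzero, $v^*\in(0,1]^g$ and $\bar v\in[0,1]^g$. Suppose that, for every $i$, $v_i^*$ is $\eta$-close to $\hat V_i(x^*)$ and $\bar v_i$ is $\eta$-close to $\hat V_i(\bar x)$. Then $v_i^*\le1/N$ for all $i\in B$.*

*Suppose further that $\bar v_i\ge v_i^*/(\rho K_i)$ for each $i\in B$, where $K_i\ge1$ and $\rho=\max_jx^*_j/\bar x_j$. Then*

$$\ln\frac{W_0(v^*)}{W_0(\bar v)}\le6\xi+\theta\ln J+\frac1g\sum_{i\in B}\ln K_i.$$

### 4.2 The Learning Algorithms

Let $n(s,a)$ count the samples at $(s,a)$. Let $\hat{\mathcal M}$ be the empirical MDP, defined arbitrarily at unsampled pairs. For a bound $M$ on the counts, set

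$$\iota=(S+1)\ln(M+1)+\ln(6gSA/\delta).$$

We call $\hat{\mathcal M}$ *$\eta$-accurate at $s$* if $V_i^\pi(s)$ and $\hat V_i^\pi(s)$ are $\eta$-close for every policy $\pi$ and every $i$.

**Learning by exploration.** Consider the following imagined run of a policy. After each action is chosen, an *alarm* stops the run with probability $c(s,a)=\min(1,4\iota/n(s,a))$, where $c=1$ if $n=0$. If there is no alarm, the run ends with probability $1-\gamma$ and otherwise moves to the next state.

Let $\hat\alpha^\pi(s)$ be the probability of an alarm in $\hat{\mathcal M}$ from start state $s$. Maximizing it over $\pi$ is a scalar planning problem.

**Algorithm 2 (Hedged KWIK-AF Agent).** Use (1) with $L=S\ln A$. Whenever no episode is in progress, act as follows at the current state $s$.

1. If $\max_\pi\hat\alpha^\pi(s)>\eta/4$, follow a maximizing policy for an episode of $T=\lceil H\ln(32/\eta)\rceil$ exploration actions. Then update $\hat{\mathcal M}$.
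2. Otherwise, call algorithm 1 and output the mixture $\bar x$. Here $\mathcal X$ is the set of mixtures of the $J=A^S$ deterministic stationary policies, and $\hat V_i$ is the value from $s$ in $\hat{\mathcal M}$. The cover point is the uniform mixture of $SA$ policies, one maximizing the empirical occupancy of each pair.

**Lemma 4.2 (Certified Accuracy).** *Run step 1 with any $\eta\in(0,1)$. There is a choice*

$$M=\tilde O\big(SAH(S+\ln(g/\delta))/\eta\big)$$

*for which the following holds with probability at least $1-\delta$. The agent takes at most $M$ exploration actions, and $\hat{\mathcal M}$ is $\eta$-accurate at every state where it declines to explore. Here $\tilde O$ hides logarithms of the displayed expression.*

**Learning from a simulator.** This learner plans carefully until it meets a transition that its data classify as rare. After each such transition, it guesses a new target.

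**Algorithm 3 (Hedged Simulation).** Use (1) with $L=2\ln(3SA)$. Set $\beta=\eta/4$ and $\tau=\beta/(4HS)$.

1. Draw $n$ samples at every pair, where $n$ is the least integer with $n\ge1024S^2\iota/\tau$ and $\iota$ is evaluated at $M=n$. Call a transition $(u,a,w)$ *rare* if $\hat P(w\mid u,a)<\tau$.
2. For stationary $\sigma$, let $\hat x^\sigma_s$ be its occupancy measure in $\hat{\mathcal M}$ from $s$, counting only times before any rare transition has been completed. For each $(u,a)$, compute a stationary policy $\sigma_{u,a}$ that maximizes $\hat x^\sigma_s(u,a)$ for all $s$.
3. Call algorithm 1 with $\mathcal X=\{\hat x^\sigma_{s_0}:\sigma\text{ stationary}\}$, dropping coordinates that vanish on all of $\mathcal X$. Use $\hat V_i(x)=\langle\hat R_i,x\rangle$, and let $x^0$ be the average of the $SA$ points $\hat x^{\sigma_{u,a}}_{s_0}$. Choose a stationary $\bar\sigma$ with $\hat x^{\bar\sigma}_{s_0}=\bar x$.
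4. Output the following policy. Follow $\bar\sigma$ until the first rare transition. After every rare transition, draw $(u,a)$ uniformly and switch to $\sigma_{u,a}$.

The computation consists of scalar planning problems and one concave maximization in at most $SA$ variables.

### 4.3 Theoretical Analysis

**Theorem 4.3 (Learning by Exploration).** *Algorithm 2 is a KWIK-AF learner for Nash welfare, and*

$$m_{\rm kwik}\le\mathrm{poly}\cdot N_g(\varepsilon-\varepsilon^2,\,S\ln A).$$

**Theorem 4.4 (Learning from a Simulator).** *Algorithm 3 outputs an $\varepsilon$-optimal policy for Nash welfare with probability at least $1-\delta$, and*

$$m_{\rm sim}\le\mathrm{poly}\cdot N_g\big(\varepsilon-\varepsilon^2,\,2\ln(3SA)\big).$$

*Proof Sketch.* Both theorems use lemma 4.1. For exploration, $J=A^S$ and $K_i=1$. For simulation, $J\le SA$, and each rare transition costs a further factor $2SA$. A beneficiary with optimal value $v_i^*$ receives at least half of that value within $\lfloor\ln(1/v_i^*)/\ln N\rfloor$ rare transitions. This bounds $K_i$. □

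**Corollary 4.5 (Exploration versus Simulation).** *The following hold for Nash welfare.*

1. *For every $g$, $m_{\rm sim}\le\mathrm{poly}\cdot(3SA)^{1/\varepsilon}$.*
2. *If $g\ge S\ln A/\varepsilon^2$, then $m_{\rm sim}\ge\frac1{8S}(SA/16)^{1/(e\varepsilon)-1}$, and*
$$\tfrac14A^{(S-5)\left(\frac1{e\varepsilon}-1\right)-S}\le m_{\rm loc}\le m_{\rm kwik}\le\mathrm{poly}\cdot A^{S\left(\frac1{e\varepsilon}+1\right)}.$$
3. *If $S=g=n$, $A=2$, $\gamma=1/2$ and $\varepsilon=1/20$, then $m_{\rm kwik}\ge m_{\rm loc}\ge2^n$, while $m_{\rm sim}$ is polynomial in $n$ and $\ln(1/\delta)$.*

When the problem size is fixed and only $\varepsilon$ shrinks, the three models have the same rate.

**Theorem 4.6 (Rates for Power Means).** *Fix $S,A,g,\gamma,\delta$ and $p\in[0,1]$. Let $\kappa=g$ if $p=0$, and let $\kappa=\max(2,1/p)$ otherwise. For $W_p$, each of $m_{\rm sim}$, $m_{\rm loc}$ and $m_{\rm kwik}$ is $\tilde\Theta(\varepsilon^{-\kappa})$ as $\varepsilon\to0$. Stationary output policies attain the upper bound.*

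## 5 Conclusion

The Lipschitz assumption in KWIK-AF learning cannot simply be removed. Nash welfare requires exponentially many samples even with two actions, constant discount, constant error and free resets. A simulator restores polynomial sample complexity at every fixed error, because it lets the learner prepare for states that it will almost never visit.

The hard instances contain beneficiaries whose attainable utility is extremely small. If all rewards are bounded away from zero, Nash welfare is Lipschitz on the relevant range and the difficulty disappears.

We leave two questions open. Our simulator bounds differ by an asymptotic factor of two in $L$. Also, the policies behind theorems 4.3 and 4.4 use memory, and we have not shown that stationary outputs achieve those bounds.

## A Proofs

### A.1 Critical Resolution and Lower Bounds

**Proof of lemma 3.3.** Write $x=kL/g$. The $k$-th term of definition 3.2 is at most $\varepsilon^{-g}$. It is also at most $(x/\varepsilon)^{L/x}\le e^{L/(e\varepsilon)}$, since $(\ln z)/z\le1/e$.

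For the first lower bound, take $k=\lceil g/L\rceil$. Then $1-e^{-x}\ge1/2$ and $g/k\ge\min(g,L)/2$.

For the second, take $k=\lceil e\varepsilon g/L\rceil\le g$, so that $e\varepsilon\le x\le e\varepsilon+\varepsilon^2$. Since $1-e^{-x}\ge xe^{-x/2}$,

$$\ln N_g\ge\frac Lx\Big(1-\frac x2\Big)\ge L\Big(\frac1{e\varepsilon}-\frac1{e^2}-\frac12\Big)\ge\frac L{e\varepsilon}-L.\qquad□$$

Let $u_k(v)$ be the vector with $k$ entries equal to $v$ and all other entries equal to 1.

**Lemma A.1 (Hiding).** *Let $p\in[0,1]$ and $v\in(0,1]$. Suppose that*

$$W_p(u_k(v))-W_p(u_k(e^{-L}v))>\varepsilon.$$

*If $L=(S-5)\ln A$, then $m_{\rm loc}\ge\gamma^S/(4v)$ for $W_p$. If $L=\ln(SA/16)$, then $m_{\rm sim}\ge1/(8Sv)$ for $W_p$.*

*Proof.* At least one sample is always needed, since the learner must identify which of two arms pays everybody. We may therefore assume that the claimed bound exceeds 1. This makes the probabilities below valid.

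Both constructions have an absorbing goal and an absorbing sink. A minority of $k$ beneficiaries receives reward 1 at the goal and 0 elsewhere. Everyone else always receives reward 1.

*Exploration.* From $s_0$, every action enters a lock with probability $q=v\gamma^{-(S-2)}$ and otherwise enters the sink. The lock has $S-3$ states. At each of them, one action advances and the others enter the sink. Advancing from the last lock state enters the goal. There are $J=A^{S-3}$ possible codes.

*Simulation.* Arrange $S-2$ states as a deterministic $A$-ary tree rooted at $s_0$, filled level by level. Its depth is at most $\log_2S$. The number of state-action pairs that are not tree edges is

$$J=(A-1)(S-2)+1\ge SA/4.$$

All of these pairs enter the sink, except for one special pair. If the special pair is at depth $d$, it enters the goal with probability $v\gamma^{-d-1}$ and the sink otherwise. This probability is at most $q=2Sv$, since $\gamma\ge1/2$.

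In both cases we have MDPs $\mathcal M_1,\dots,\mathcal M_J$ with $4/J\le e^{-L}$ and optimal value vector $u_k(v)$. Any policy has value $u_k(v\pi_j)$ in $\mathcal M_j$, where $\sum_j\pi_j=1$. Here $\pi_j$ is the probability that the policy plays code $j$ upon entering the lock, or that it leaves the tree by pair $j$. So $\pi_j\le4/J$ for at least three quarters of the indices, and the policy is not $\varepsilon$-optimal on any of those.

Let $\mathcal M_0$ be the MDP in which the small probability is set to zero. In the first construction, its lock is unreachable and cannot be queried. A run of $m$ samples on $\mathcal M_j$ can be coupled to a run on $\mathcal M_0$ so that they coincide with probability at least $1-mq$. The output on $\mathcal M_0$ does not depend on $j$.

If $m\le1/(4q)$, the failure probability averaged over $j$ is thus at least $3/4-1/4>\delta$. Hence $m>1/(4q)$, which gives both bounds. □

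**Proof of theorem 3.4.** For $W_0$, the difference in lemma A.1 is $v^{k/g}(1-e^{-kL/g})$. Choose the maximizing $k$ in definition 3.2. The difference exceeds $\varepsilon$ whenever $1/v<N_g(\varepsilon,L)$. Let $1/v$ increase to this limit. □

### A.2 Hedged Planning

**Proof of lemma 4.1.** For $i\in B$, we have $v_i^*\le(\sqrt\zeta+\sqrt\eta)^2\le4\zeta=1/N$.

The objective of algorithm 1 is finite at a strictly positive point, and hence at $\hat x$. For $i\notin B$, put $t_i=\hat V_i(x^*)/\hat V_i(\hat x)$. If $B\ne\emptyset$, put $\hat\rho=\max_jx_j^*/\hat x_j$. If $B=\emptyset$, omit the terms containing $\theta$ below.

The derivative of the objective at $\hat x$ in the direction of $x^*$ is nonpositive:

$$\frac1g\sum_{i\notin B}(t_i-1)+\frac\theta J\sum_j\Big(\frac{x_j^*}{\hat x_j}-1\Big)\le0.$$

The sum over $j$ is at least $\hat\rho-J$, and $\ln(\hat\rho/J)\le\hat\rho/J-1$. Therefore

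$$\frac1g\sum_{i\notin B}(t_i-1)+\theta\ln\hat\rho\le\theta\ln J.\tag{2}$$

Fix $i\notin B$ and let $a=\hat V_i(\bar x)$. The cover point gives $a\ge\xi\zeta/(SA)=\eta/\xi^2$. We also have $a\ge(1-\xi)\hat V_i(\hat x)$. Closeness now implies $\bar v_i\ge(1-\xi)^2a$ and

$$v_i^*\le a\Big(\sqrt{t_i/(1-\xi)}+\xi\Big)^2\le a\,\frac{1+\xi}{1-\xi}\,(t_i+\xi).$$

The last step uses $(z+\xi)^2\le(1+\xi)(z^2+\xi)$. Since $-\ln(1-\xi)\le4\xi/3$, it follows that

$$\ln(v_i^*/\bar v_i)\le t_i-1+6\xi.$$

For $i\in B$, we have $\rho\le\hat\rho/(1-\xi)$. Hence $\ln(v_i^*/\bar v_i)\le\ln\hat\rho+\ln K_i+2\xi$. Average over all $i$ and apply (2). □

**Lemma A.2 (From Ratios to Differences).** *Use the parameters (1). Suppose that, for some integer $k\ge0$,*

$$W_0(v^*)\le N^{-k/g}\qquad\text{and}\qquad\ln\frac{W_0(v^*)}{W_0(\bar v)}\le6\xi+\frac{kL}g.$$

*Then $W_0(v^*)-W_0(\bar v)\le\varepsilon$.*

*Proof.* The difference is at most $6\xi+N^{-k/g}(1-e^{-kL/g})$, and $6\xi=\varepsilon^2$. For $k\le g$, the second term is at most $\varepsilon-\varepsilon^2$ by the definition of $N$.

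For $z=k/g>1$, use $1-e^{-zL}\le z(1-e^{-L})$. Since $N\ge e$, we also have $zN^{-z}\le N^{-1}$. This reduces the claim to the case $k=g$. □

### A.3 Model Accuracy and Exploration

View the samples at each pair as an i.i.d. sequence. Let $\mathcal G$ be the event that, for all pairs, all $i$ and all $1\le n\le M$, the estimates from the first $n$ samples satisfy

$$\mathrm{KL}(\hat P\,\|\,P)\le\iota/n,\qquad \mathrm{kl}(\hat R_i\,\|\,R_i)\le\iota/n.\tag{3}$$

Here $\mathrm{kl}$ is the relative entropy between Bernoulli distributions.

The first inequality fails with probability at most $(n+1)^Se^{-\iota}$ (Cover and Thomas, 2006, theorem 11.2.1). The second fails with probability at most $2e^{-\iota}$ (Hoeffding, 1963, theorem 1). A union bound gives $\Pr(\mathcal G)\ge1-\delta/2$.

**Lemma A.3 (Square-Root Simulation).** *Suppose (3) holds for the current estimates at all sampled pairs. Let $\alpha^\pi(s)$ be the alarm probability in the true MDP. Then, for all $\pi$, $s$ and $i$,*

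$$\Big|\sqrt{V_i^\pi(s)}-\sqrt{\hat V_i^\pi(s)}\Big|\le\tfrac32\sqrt{\hat\alpha^\pi(s)},\qquad\alpha^\pi(s)\ge\hat\alpha^\pi(s)/4.$$

*If every pair has $n\ge1$ samples, then $\hat{\mathcal M}$ is also $(H\iota/n)$-accurate at every state.*

*Proof.* Extend the imagined run by drawing a Bernoulli payoff with mean $R_i(s,a)$ when it ends without an alarm. Let $\mathbb P$ and $\hat{\mathbb P}$ be the laws of its complete record in $\mathcal M$ and $\hat{\mathcal M}$.

For any function $f$ of the record with values in $[0,1]$, the triangle inequality in $\ell_2$ gives

$$\Big|\sqrt{\mathbb Ef}-\sqrt{\hat{\mathbb E}f}\Big|\le\Big\|\sqrt{\mathbb P}-\sqrt{\hat{\mathbb P}}\Big\|_2\le\sqrt{\mathrm{KL}(\hat{\mathbb P}\,\|\,\mathbb P)}.\tag{4}$$

By the chain rule and (3), a round at a pair with $c<1$ contributes at most $(1-c)\iota/n\le c/4$ to the relative entropy. A round with $c=1$ contributes nothing. The expected sum of $c$ over the rounds of the run in $\hat{\mathcal M}$ is exactly $\hat\alpha^\pi(s)$. Hence

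$$\mathrm{KL}(\hat{\mathbb P}\,\|\,\mathbb P)\le\hat\alpha^\pi(s)/4.$$

Applying (4) to the alarm indicator proves the second inequality.

For the first, let $f$ be the payoff when there is no alarm. On an alarm, let $f$ be the expected payoff of continuing $\pi$ in $\mathcal M$ with alarms disabled. Define $\hat f$ in the same way using $\hat{\mathcal M}$. Then $\mathbb Ef=V_i^\pi(s)$ and $\hat{\mathbb E}\hat f=\hat V_i^\pi(s)$.

The two functions differ only on an alarm, so $|\hat{\mathbb E}f-\hat{\mathbb E}\hat f|\le\hat\alpha^\pi(s)$. Combine this with (4) and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$.

For the final claim, disable alarms altogether. The expected number of rounds is $H$, so the relative entropy is at most $H\iota/n$. Apply (4) to the payoff. □

**Proof of lemma 4.2.** Define

$$Z=SA(1+4\iota\log_2M),\qquad K=\big\lceil64(Z+\ln(2/\delta))/\eta\big\rceil.$$

Choose the least $M\ge2$ with $M\ge KT$. Since $K$ grows polylogarithmically in $M$, this $M$ has the stated order.

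Let $X_k=\min(1,\sum_{t<T}c(s_t,a_t))$ along episode $k$, using the counts at its start. Suppose (3) holds at that time. By lemma A.3, the true alarm probability of the episode's policy exceeds $\eta/16$. An imagined run lasts more than $T$ rounds with probability at most $\gamma^T\le\eta/32$. Thus $\mathbb E[X_k\mid\text{past}]\ge\eta/32$. Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$\mathbb E[e^{-X_k}\mid\text{past}]\le e^{-\eta/64}.\tag{5}$$

Next, suppose a pair has count $n\ge1$ at the start of an episode and is visited $\nu$ times in it. Its contribution to $X_k$ is at most

$$\min(1,4\iota\nu/n)\le4\iota\log_2(1+\nu/n).$$

These terms telescope across episodes. The first episode that visits the pair contributes at most 1. Therefore $\sum_{k\le K}X_k\le Z$ on every run.

By (5) and Markov's inequality, the probability that $K$ episodes occur, with (3) holding at the start of each, is at most $e^{Z-K\eta/64}\le\delta/2$. So, with probability at least $1-\delta$, the event $\mathcal G$ holds and fewer than $K$ episodes ever occur.

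On this event the counts never exceed $M$. Whenever the agent declines to explore, lemma A.3 bounds the square-root error by $\frac34\sqrt\eta$. □

**Proof of theorem 4.3.** Work on the event of lemma 4.2. By (1) and lemma 3.3, $M\le\mathrm{poly}\cdot N$.

Consider an output at state $s$. The point $x^0$ is a cover point because its empirical occupancy of each pair is at least a $1/(SA)$ fraction of the maximum.

If the optimal welfare is zero, there is nothing to prove. Otherwise, let $x^*$ be an optimal mixture in the true MDP. Let $v^*$ and $\bar v$ be the true values of $x^*$ and $\bar x$. The closeness conditions of lemma 4.1 hold by accuracy.

True values are linear in the mixture with nonnegative coefficients, so $\bar v_i\ge v_i^*/\rho$ for $i\in B$. Apply lemma 4.1 with $K_i=1$ and $\ln J=L$. It gives both hypotheses of lemma A.2 with $k=|B|$. □

### A.4 Learning from a Simulator

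**Lemma A.4 (Entrywise Perturbation).** *Let $Q$ and $Q'$ be nonnegative $S\times S$ matrices whose row sums are less than 1. Suppose that corresponding off-diagonal entries agree within a factor $e^\lambda$, and that so do the deficits $1-\sum_wQ_{uw}$. Then corresponding entries of $(I-Q)^{-1}$ and $(I-Q')^{-1}$ agree within a factor $e^{2S\lambda}$.*

*Proof.* Replace one row $u$ at a time. View $G=(I-Q)^{-1}$ as the expected visit counts of a chain that is killed according to the deficits, and fix a column $t$.

For $w\ne u$, let $h_w$ be the probability of reaching $u$ from $w$. Let $G_w$ be the expected number of visits to $t$ strictly before reaching $u$. Neither quantity depends on row $u$. Writing $d_u$ for the deficit of that row,

$$G_{ut}=\frac{\mathbb 1[u=t]+\sum_{w\ne u}Q_{uw}G_w}{d_u+\sum_{w\ne u}Q_{uw}(1-h_w)},\qquad G_{wt}=G_w+h_wG_{ut}.$$

All terms are nonnegative. Replacing the row therefore changes every entry by a factor of at most $e^{2\lambda}$. □

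**Proof of theorem 4.4.** The number of samples is $SAn\le\mathrm{poly}\cdot N$. Work on the event $\mathcal G$.

The set $\mathcal X$ comes from the occupancy polytope of the empirical MDP in which rare transitions end the process. So $\mathcal X$ is compact and convex, $J\le SA$, and $x^0$ is a cover point.

We may assume that the optimal welfare is positive. Let $\sigma^*$ be a stationary optimal policy from $s_0$, let $v^*$ be its true value, and put $x^*=\hat x^{\sigma^*}_{s_0}$. Let $\bar v$ be the true value of the output.

*Step 1: rare transitions.* By (3) and the second inequality in (4), every transition satisfies

$$\big|\sqrt P-\sqrt{\hat P}\big|\le\sqrt{\iota/n}\le\sqrt\tau/(32S).$$

Thus rare transitions have $P\le4\tau$. For all other transitions, $P$ and $\hat P$ agree within a factor $e^{1/(8S)}$.

In either MDP, each step is rare with probability at most $4S\tau=\beta/H$. Under any policy, the expected discount at the completion of the next rare transition is therefore at most $\beta$. It follows that the value collected after the $(k+1)$-th rare transition is at most $\beta^{k+1}$.

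*Step 2: closeness.* We have $H\iota/n\le\beta$, so lemma A.3 makes $\hat{\mathcal M}$ $\beta$-accurate.

Suppose a policy follows a stationary $\sigma$ until the first rare transition. By step 1, its empirical value exceeds $\hat V_i(\hat x^\sigma_{s_0})$ by an amount in $[0,\beta]$. Its true value is thus within $2\sqrt\beta=\sqrt\eta$ of that quantity on the square-root scale. This gives both closeness conditions of lemma 4.1.

*Step 3: occupancies.* Let $x^\sigma_s$ be the true counterpart of $\hat x^\sigma_s$. Apply lemma A.4 to the true and empirical discounted transition matrices of $\sigma$, with rare transitions deleted. Their deficits lie in $[1-\gamma,(1-\gamma)(1+\beta)]$, and $\beta\le1/(8S)$. We may take $\lambda=1/(8S)$, which gives

$$e^{-1/4}\hat x^\sigma_s\le x^\sigma_s\le e^{1/4}\hat x^\sigma_s\qquad\text{for all stationary }\sigma\text{ and all }s.$$

Let $U_s(u,a)=\max_\sigma x^\sigma_s(u,a)$. This is also the maximum over all policies. Since $e^{1/2}<2$,

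$$x_s^{\sigma_{u,a}}(u,a)\ge\tfrac12U_s(u,a),\qquad x^{\bar\sigma}_{s_0}\ge\frac{x^{\sigma^*}_{s_0}}{2\rho},\tag{6}$$

where the second inequality is needed only when $B\ne\emptyset$.

*Step 4: the cost of each guess.* Fix $i\in B$. For a nonnegative function $F$ on states, define

$$(\Gamma F)(u,a)=R_i(u,a)+\gamma H\sum_{w:\,(u,a,w)\text{ rare}}P(w\mid u,a)F(w).$$

If a policy has occupancy $x$ before the first rare transition and continuation value $F$ after it, its value is $\langle x,\Gamma F\rangle$.

Let $Y_k(s)$ be the supremum, over policies started at $s$, of the value collected at times when fewer than $k$ rare transitions have been completed. Thus $Y_0=0$. Let $D(s)$ be the value from $s$ of drawing a uniform target immediately and again after every rare transition. By (6),

$$Y_{k+1}(s)\le\langle U_s,\Gamma Y_k\rangle,\qquad D(s)\ge\frac1{2SA}\langle U_s,\Gamma D\rangle.$$

If $D\ge(2SA)^{-k}Y_k$, then $\Gamma D\ge(2SA)^{-k}\Gamma Y_k$. Induction therefore gives $D\ge(2SA)^{-k}Y_k$ for every $k\ge0$.

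Step 1 gives $v_i^*\le\langle x^{\sigma^*}_{s_0},\Gamma Y_k\rangle+\beta^{k+1}$. Also, $\bar v_i=\langle x^{\bar\sigma}_{s_0},\Gamma D\rangle$. Using (6) again,

$$\bar v_i\ge\frac{v_i^*-\beta^{k+1}}{2\rho\,(2SA)^k}\qquad\text{for every }k\ge0.\tag{7}$$

*Step 5: summing over beneficiaries.* For $i\in B$, put $k_i=\lfloor\ln(1/v_i^*)/\ln N\rfloor$. The first part of lemma 4.1 gives $k_i\ge1$.

Since $\beta\le1/(2N)$ and $v_i^*>N^{-k_i-1}$, we have $\beta^{k_i+1}\le v_i^*/2$. So (7) verifies the remaining condition of lemma 4.1 with $K_i=4(2SA)^{k_i}$.

Let $k=\sum_{i\in B}k_i$, so that $k\ge|B|$ and $W_0(v^*)\le N^{-k/g}$. Then

$$\ln\frac{W_0(v^*)}{W_0(\bar v)}\le6\xi+\theta\ln(4SA)+\frac kg\ln(2SA)\le6\xi+\frac kg\ln(8S^2A^2)\le6\xi+\frac{kL}g.$$

Lemma A.2 completes the proof. □

### A.5 Consequences

**Proof of corollary 4.5.** Parts 1 and 2 follow by substituting lemma 3.3 into theorems 3.4, 4.3 and 4.4. We use

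$$\frac2{e(1-\varepsilon)}<1,\qquad\frac1{e\varepsilon(1-\varepsilon)}\le\frac1{e\varepsilon}+1,\qquad\gamma^S\ge A^{-S}.$$

For part 3, take $k=1$ in definition 3.2. Then

$$N_n\big(1/20,(n-5)\ln2\big)\ge\big(20(1-2^{-1/2})\big)^n\ge5.8^n.$$

Theorem 3.4 gives $m_{\rm loc}\ge2.9^n/4\ge2^n$. The simulator bound follows from part 1. □

**Proof of theorem 4.6.** *Upper bound.* Let $\omega(\eta)$ be the supremum of $W_p(v)-W_p(u)$ over coordinatewise $\eta$-close vectors $u,v\in[0,1]^g$. We bound it in three cases.

- If $p\ge1/2$, then $\sqrt{W_p(v)}$ is a normalized $\ell_{2p}$ norm of $\sqrt v$. Hence $\omega(\eta)\le2\sqrt\eta$.
- If $0<p<1/2$, then $|v_i^p-u_i^p|\le\eta^p$. The map $z\mapsto z^{1/p}$ is $(1/p)$-Lipschitz on $[0,1]$, so $\omega(\eta)\le\eta^p/p$.
- If $p=0$, let $y=\min_i\sqrt{v_i}$, so that $W_0(v)\le y^{2/g}$. When $y\le\sqrt\eta$, the difference is at most $\eta^{1/g}$. Otherwise $W_0(u)\ge(1-\sqrt\eta/y)^2W_0(v)$, and the difference is at most $2\sqrt\eta\,y^{2/g-1}\le2\eta^{1/g}$.

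In each case $\omega(\eta)=O(\eta^{1/\kappa})$.

Use the exploration rule of lemma 4.2. Whenever it declines to explore, output a stationary policy that maximizes $W_p$ in $\hat{\mathcal M}$. This policy is $2\omega(\eta)$-optimal. Choosing $\eta$ of order $\varepsilon^\kappa$ gives $m_{\rm kwik}=\tilde O(\varepsilon^{-\kappa})$.

*Lower bound.* Take $k=1$ and $L=\ln(SA/16)$ in lemma A.1. For $p=0$, the welfare difference is $v^{1/g}(1-e^{-L/g})$. For $p>0$, convexity of $z\mapsto z^{1/p}$ shows that it is at least

$$\frac1{pg}\Big(1-\frac1g\Big)^{1/p-1}(1-e^{-pL})\,v^p.$$

Thus $m_{\rm sim}=\Omega(\varepsilon^{-g})$ for $p=0$, and $m_{\rm sim}=\Omega(\varepsilon^{-1/p})$ for $p>0$.

Finally, let all beneficiaries share one reward in a two-armed bandit with Bernoulli means $1/2\pm2\varepsilon$. An $\varepsilon$-optimal policy gives the better arm occupancy at least $3/4$, and so identifies it. This takes $\Omega(\varepsilon^{-2})$ samples by the standard two-point testing bound (see Mannor and Tsitsiklis, 2004). The ordering $m_{\rm sim}\le m_{\rm loc}\le m_{\rm kwik}$ finishes the proof. □
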